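# Random CRC and Toeplitz Codes Achieve List-decoding Capacity over Large Constant-Size Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Brakensiek, Gopi and Makam showed that a Vandermonde matrix with a generic point in each column is higher order MDS, and deduced that generic Reed-Solomon codes are optimally list-decodable. We ask what happens when the matrix is transposed. Its kernel is then a cyclic redundancy check (CRC) code: the multiples of a generic polynomial.

We show that for any $\ell\ge3$ sets of columns, their formula for the dimension of a generic intersection still holds, apart from at most $\ell-3$ exceptional values of the number of rows. In a generic CRC code with $r$ parity checks, any $L+1$ distinct codewords have total distance at least $Lr+1-\binom{L-1}{2}$ from any word. The generalized Singleton bound is $Lr+1$. For infinitely many $L$, a loss of order $L^2$ does occur once $r$ and the dimension are large.

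We then pass to finite fields. If $q\ge2^{8L/\varepsilon}$ and $n\ge L/\varepsilon$, a random CRC code of rate $R$ and length $n$ over $\mathbb F_q$ is, with high probability, list-decodable from radius $\frac{L}{L+1}(1-R-\varepsilon)$ with list size $L$. The same holds for codes with a random Toeplitz generator or parity check matrix. The results are combinatorial, and we give no decoding algorithm.

## 1 Introduction

An $[n,k]$-code with $r=n-k$ parity checks has distance at most $r+1$. This bound has an analogue for list decoding [ST20, Rot22], which is most conveniently stated in terms of average distance.

**Definition 1.1.** A code $C\subseteq\mathbb F^n$ is *$(\rho,L)$-average-radius list-decodable* if
$$\sum_{i=0}^L\mathrm{wt}(c_i-y)>(L+1)\rho n$$
for all $y\in\mathbb F^n$ and all distinct $c_0,\dots,c_L\in C$. An $[n,k]$-code is $\text{LD-MDS}(L)$ if this sum is always at least $Lr+1$. It is $\text{LD-MDS}(\le L)$ if it is $\text{LD-MDS}(\ell)$ for all $1\le\ell\le L$.

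Average-radius list-decodability implies that each ball of radius $\rho n$ holds at most $L$ codewords. An $\text{LD-MDS}(L)$ code of rate $R$ reaches the radius $\frac L{L+1}(1-R)$ of the *generalized Singleton bound*. As $L$ grows, this tends to the *list-decoding capacity* $1-R$. Brakensiek, Gopi and Makam [BGM23] proved that generic Reed-Solomon codes are $\text{LD-MDS}(L)$ for every $L$.

### 1.1 List-decoding CRC Codes

The matrix studied in [BGM23] has one variable in each column. Its transpose has one variable in each row:
$$H(\beta)=\begin{pmatrix}1&\beta_1&\beta_1^2&\cdots&\beta_1^{n-1}\\ \vdots&\vdots&\vdots&&\vdots\\ 1&\beta_r&\beta_r^2&\cdots&\beta_r^{n-1}\end{pmatrix}.\tag{1}$$
Identify a word of length $n$ with a polynomial in $t$ of degree less than $n$. For distinct $\beta_a$, the kernel of $H(\beta)$ consists of the multiples of $\prod_a(t-\beta_a)$.

**Definition 1.2.** Let $g$ be a polynomial of degree $r<n$. The *CRC code* $C_g$ is the $[n,n-r]$-code of all multiples of $g$ of degree less than $n$. It is *generic* if $g=\prod_{a=1}^r(t-\beta_a)$, where $\beta_1,\dots,\beta_r$ are algebraically independent over a base field $\mathbb F$. Codewords may then have entries in any field containing $\mathbb F(\beta_1,\dots,\beta_r)$.

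These codes, also called shortened cyclic codes, are a standard tool for error detection [PB61]. They underlie Rabin's fingerprints [Rab81].

**Question 1.3.** Is the transposed Vandermonde matrix higher order MDS? How well can CRC codes be list-decoded?

Existing GM-MDS theorems do not apply, since they need each column to be chosen independently. The columns of (1) are all determined by $r$ parameters, however large $n$ is. Nevertheless, generic CRC codes miss the optimal bound only by a term that does not depend on $n$ or $r$.

**Theorem 1.4.** *Let $C$ be a generic CRC code with $r$ parity checks, of any length and in any characteristic. For all $L\ge1$, all words $y$ and all distinct $c_0,\dots,c_L\in C$,*
$$\sum_{i=0}^L\mathrm{wt}(c_i-y)\ \ge\ Lr+1-\binom{L-1}2 .$$

In particular, these codes are $\text{LD-MDS}(\le2)$. The loss cannot be removed in general, and its order of growth is correct.

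**Theorem 1.5.**

*(a) If $r\ge5$ and $k\ge3$, then no CRC code with these parameters, over any field, is $\text{LD-MDS}(\le4)$.*

*(b) Let $w$ be prime, $L=4w-1$, $r\ge9w^2$ and $k\ge w^2$. A generic CRC code has $L+1$ distinct codewords whose total distance from some word is at most*
$$Lr-(w^2-6w+1)=Lr-\left(\tfrac1{16}-o(1)\right)L^2 .$$

Our main result concerns finite fields. For $\deg g\le r$, let $T(g)$ be the $k\times n$ banded Toeplitz matrix with rows $g,tg,\dots,t^{k-1}g$.

**Definition 1.6.** For $1\le k<n$ and $r=n-k$, we consider three ensembles of codes over $\mathbb F_q$.

* **(A)** The code $C_g$, for a uniformly random monic $g$ of degree $r$.
* **(B)** The row space of a uniformly random matrix in $\mathcal G$. Here $\mathcal G$ is any $\mathbb F_q$-linear space of $k\times n$ matrices that contains every $T(g)$ with $\deg g\le r$.
* **(C)** The kernel of a uniformly random $r\times n$ Toeplitz matrix.

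Ensemble (B) includes random Toeplitz generator matrices and random linear codes. For any fixed $P$ of degree $n$, it also includes $\{\alpha f\bmod P:\deg f<k\}$ with $\alpha$ uniformly random modulo $P$.

**Theorem 1.7.** *Let $R=k/n$, $0<\varepsilon<1-R$ and $L\ge1$. Suppose that $n\ge L/\varepsilon$ and $q\ge2^{8L/\varepsilon}$. With probability at least $1-2^{-Ln}$, a code from any of the ensembles (A), (B), (C) has dimension at least $k$ and is $(\rho,L)$-average-radius list-decodable for*
$$\rho=\frac L{L+1}(1-R-\varepsilon).$$

Taking $\varepsilon=\delta/2$ and $L=\lceil2/\delta\rceil$ gives radius at least $1-R-\delta$ over fields of size $2^{O(1/\delta^2)}$. At least a $\frac1{2r}$ fraction of monic polynomials of degree $r$ are irreducible. So the theorem also holds for a random irreducible $g$, with failure probability at most $2r\cdot2^{-Ln}$.

#### 1.1.1 Previous Work

Shortened cyclic codes attain the Gilbert-Varshamov bound [Kas69], and so do random Toeplitz codes, by pairwise independence. Li and Yuan [LY26a, LY26b] study when $C_g$ is MDS and when it is a generalized Reed-Solomon code. We know of no published result that takes CRC or Toeplitz codes to list-decoding capacity. Their distance alone gives the Johnson radius, which is about $1-\sqrt R$ over large fields.

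Table 1 compares Theorem 1.7 with results for other random ensembles. For fixed $L\ge2$ and $R$, an alphabet of size $2^{\Omega(1/\varepsilon)}$ is necessary for long codes [AGL24b].

| Code | Source | Field size | Random field elements |
|---|---|---|---|
| Reed-Solomon, $\varepsilon=0$ | [BGM23] | $2^{O(Ln)}$ | $n$ |
| Reed-Solomon | [GZ23], [AGL24a] | $O_{L,\varepsilon}(n^2)$, $O_{L,\varepsilon}(n)$ | $n$ |
| Linear | [AGL24a] | $2^{O(L/\varepsilon)}$ | $kn$ |
| CRC | this paper | $2^{8L/\varepsilon}$ | $n-k$ |
| Toeplitz | this paper | $2^{8L/\varepsilon}$ | fewer than $2n$ |

*Table 1: Random codes of rate $R$ with list size $L$ at radius $\frac L{L+1}(1-R-\varepsilon)$.*

Other structured ensembles are usually analyzed by showing that they are *locally similar* to random linear codes [MRRSW20, GM22, MRSY24]. For lists of size $L$, this requires about $L(n-k)$ random field elements [MRSY24], which CRC and Toeplitz codes do not have when $L$ is large.

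Explicit, efficiently decodable codes with optimal list size are known in other families. These include folded Reed-Solomon codes [CZ25] and, over constant-size fields, algebraic geometry codes with list size $O(1/\delta)$ [XYZ26]. Those results do not cover the families considered here.

### 1.2 Higher Order MDS Codes

For a matrix $H$ with $r$ rows, let $H_A$ be the span of the columns indexed by $A$. Given sets $A_0,\dots,A_L$, write $A_P=\bigcap_{i\in P}A_i$. It is shown in [BGM23] that if $H$ has independent generic entries and every $|A_i|\le r$, then
$$\dim(H_{A_0}\cap\dots\cap H_{A_L})=\max_{P_1\sqcup\dots\sqcup P_s=\{0,\dots,L\}}\left(\sum_{a=1}^s|A_{P_a}|-(s-1)r\right).\tag{2}$$
A matrix is $\mathrm{MDS}(L+1)$ if it satisfies (2) for all such sets. Also by [BGM23], a full-rank $H$ is $\mathrm{MDS}(L+1)$ exactly when its kernel is $\text{LD-MDS}(\le L)$.

Thus $H(\beta)$ is generically $\mathrm{MDS}(3)$, but it is never $\mathrm{MDS}(5)$ when $r\ge5$ and $n\ge r+3$. For each fixed family of sets, however, failures are rare.

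**Theorem 1.8.** *Fix $L\ge1$ and $A_0,\dots,A_L\subseteq\{0,\dots,n-1\}$. The generic $r\times n$ matrix $H(\beta)$ satisfies (2) for all $r\ge\max_i|A_i|$, with at most $\max\{L-2,0\}$ exceptions.*

### 1.3 Proof Overview

We use the language of Levi, Mosheiff and Shagrithaya [LMS25]. A *profile of width $L$* is a sequence $V=(V_0,\dots,V_{n-1})$ of subspaces of $\mathbb F^L$. A *solution* of $V$ in a code is an $L$-tuple of codewords whose $j$th coordinates form a vector of $V_j$, for every $j$. A code *contains* $V$ if it has a solution with pairwise distinct codewords.

**Adding one root at a time.** In a CRC code, a solution is a vector of polynomials vanishing at $\beta_1,\dots,\beta_r$. The next root lowers the dimension of the solution space by its rank over the field of rational functions in $t$. This rank is at most $L$ and never increases.

Whenever the rank repeats, symmetry among the roots shows that the span of the solutions does not depend on the roots. Invariance under $t\mapsto\lambda t$ then shows that it does not depend on $t$. In that case the dimension can be computed exactly.

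The symmetry step is a version of the stationarity arguments of Ådlandsvik [Ådl87], Nenashev [Nen17], and Blomenhofer and Casarotti [BC23]. The last of these treats irreducible representations. Our representation is reducible, and its invariant subspaces produce the terms of the maximum in (2).

**From generic roots to constant-size fields.** If $g$ is bad for a given profile, few of its roots can be algebraically independent. So the bad polynomials lie in a variety of codimension about $\varepsilon n$.

Counting roots with the Schwartz-Zippel lemma would now require $q$ to grow with $n$. We count coefficients instead. The conditions are bilinear in $g$ and the messages, so the bad variety has degree at most $2^{Ln}$. A constant $q$ then suffices for a union bound.

**Toeplitz matrices.** In ensembles (B) and (C), the bad matrices form a closed cone. Each parameter space contains a subcone whose points define CRC codes. Intersecting with that subcone transfers the codimension bound.

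### 1.4 Further Applications and Connections

#### 1.4.1 Local Properties

The method applies to all profiles, not only to those arising in list decoding.

**Theorem 1.9.** *Let $\mathcal F$ be a family of profiles of width $L\ge2$ over $\mathbb F_q$. Suppose that the kernel of a uniformly random $r_1\times n$ matrix contains a member of $\mathcal F$ with probability at most $1/2$. Then a code from (A), (B) or (C) contains a member of $\mathcal F$ with probability at most*
$$|\mathcal F|\cdot2^{Ln+1}\cdot q^{\,r_1-r+3L^2}.$$

For example, the failure of list recovery with input lists of size $\ell$ and output list size $L$ is described by at most $(2\ell)^{(L+1)n}$ profiles of width $L+1$ [LMS25, Proposition 2.2]. Suppose $q\ge(4\ell)^{2(L+1)/\varepsilon}$ and $n$ is large. Then any such guarantee for random linear codes over $\mathbb F_q$ passes to our ensembles, at a cost of $\varepsilon$ in rate.

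#### 1.4.2 Sparse Interpolation

At generic points, $2w$ values determine a polynomial with $w$ terms. If a list of candidates is acceptable, about half as many values suffice.

**Corollary 1.10.** *Let $\beta_1,\dots,\beta_r\in\mathbb C$ be algebraically independent over $\mathbb Q$, and suppose $r\ge w+w/L+L/2$. At most $L$ complex polynomials with at most $w$ terms, of any degrees, take a given sequence of values at $\beta_1,\dots,\beta_r$.*

*Proof.* Given $L+1$ such polynomials $u_i$, apply Theorem 1.4 with $c_i=u_i-u_0$, $y=-u_0$ and $n$ large. It gives $(L+1)w>Lr-L^2/2$, a contradiction. ∎

### 1.5 Open Questions

**Small fields.** Our union bound needs $q$ to be exponential in $L/\varepsilon$.

**Question 1.11.** Do random binary CRC codes achieve list-decoding capacity?

**Exact optimality.** Theorems 1.4 and 1.5 leave the case $L=3$ undecided. The examples in Theorem 1.5 also rely on the zeros of $T(g)$.

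**Question 1.12.** Are generic CRC codes $\text{LD-MDS}(3)$? Is a generic Toeplitz matrix, with no prescribed zeros, $\mathrm{MDS}(\ell)$ for all $\ell$?

### Notation

Coordinates are indexed by $0,\dots,n-1$, and $g_j$ is the coefficient of $t^j$ in $g$. We regard an $L$-tuple of words as a polynomial with vector coefficients, or as an $L\times n$ matrix.

### Organization

Section 2 computes the dimension of the solution space of a profile in a generic CRC code. Section 3 proves Theorems 1.4, 1.5 and 1.8. Section 4 proves Theorems 1.7 and 1.9.

## 2 Profiles in Generic CRC Codes

Fix a profile $V$ of width $L$ over a field $\mathbb F$. For an extension $\mathbb K$ of $\mathbb F$, let
$$X_{\mathbb K}(V)=\Big\{\sum_jv_jt^j:\ v_j\in V_j\otimes\mathbb K\Big\}\subseteq\mathbb K[t]^L .$$
Following [LMS25], for a subspace $\Lambda\le\mathbb F^L$ and a real $\theta\ge0$, set
$$\varphi(\Lambda,\theta)=\sum_j\dim(V_j\cap\Lambda)-\theta\dim\Lambda,\qquad\Phi(\theta)=\max_{\Lambda\le\mathbb F^L}\varphi(\Lambda,\theta).$$
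We call $V$ *$\theta$-sparse* if $\Phi(\theta)=0$.

Let $\Omega=\mathbb F(\beta_1,\beta_2,\dots)$, where the $\beta_a$ are indeterminates. For $r\ge0$, define
$$S_r=\{u\in X_\Omega(V):u(\beta_1)=\dots=u(\beta_r)=0\},\qquad d_r=\dim_\Omega S_r .$$
This is the solution space in the generic CRC code. Its dimension is the same over every field containing $\mathbb F(\beta_1,\dots,\beta_r)$.

If all coefficients of $u$ lie in $\Lambda\otimes\Omega$, each root imposes at most $\dim\Lambda$ conditions. Hence
$$d_r\ge\Phi(r).\tag{3}$$

### 2.1 A Stationarity Lemma

Let $E_r\le\Omega(t)^L$ be the $\Omega(t)$-span of $S_r$, and let $e_r=\dim E_r$. Since $S_{r+1}\subseteq S_r$, we have $E_{r+1}\subseteq E_r$ and $L\ge e_0\ge e_1\ge\cdots$.

The space $S_r$ has a basis with entries in $\mathbb F(\beta_1,\dots,\beta_r)[t]$. Substituting the new indeterminate $\beta_{r+1}$ for $t$ preserves the rank of the matrix formed by this basis. So evaluation at $\beta_{r+1}$ has rank $e_r$ on $S_r$, and
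$$d_{r+1}=d_r-e_r.\tag{4}$$

Call $E_r$ *constant* if it is spanned by a subspace of $\mathbb F^L$. For example, $E_0$ is spanned by $\sum_jV_j$.

**Lemma 2.1.** *If $e_r=e_{r+1}$, then $E_r=E_{r+1}$, and this space is constant.*

*Proof.* The two spaces are nested and have equal dimension, so they coincide. Let $B$ be their basis matrix in reduced row echelon form. Since $B$ is unique, it is fixed by any automorphism of $\Omega(t)$ that maps $S_{r+1}$ onto itself when applied entrywise.

As the echelon basis of $E_r$, the matrix $B$ has entries in $\mathbb F(\beta_1,\dots,\beta_r,t)$. In particular, it does not involve $\beta_{r+1}$. Every permutation of $\beta_1,\dots,\beta_{r+1}$ preserves $S_{r+1}$ and so fixes $B$. Therefore $B$ involves none of the $\beta_a$, and its entries lie in $\mathbb F(t)$.

Now put $\lambda=\beta_{r+2}$. Let $\sigma$ be the $\mathbb F$-automorphism that multiplies each of $t,\beta_1,\dots,\beta_{r+1}$ by $\lambda$ and fixes the other indeterminates. For $u=\sum_jv_jt^j\in S_{r+1}$, we have
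$$\sigma(u)=\sum_j\lambda^j\sigma(v_j)t^j .$$
This lies in $X_\Omega(V)$ because each $V_j$ is defined over $\mathbb F$. For $a\le r+1$, its value at $t=\beta_a$ is $\sigma(u(\beta_a))=0$. The same reasoning applies to $\sigma^{-1}$, so $\sigma$ preserves $S_{r+1}$.

It follows that $B(\lambda t)=B(t)$. Since $\lambda t$ and $t$ are algebraically independent, the entries of $B$ lie in $\mathbb F$. ∎

**Lemma 2.2.** *If $E_b$ is spanned by $\Lambda\le\mathbb F^L$, then $d_b=\varphi(\Lambda,b)$ and $d_{b+1}=\varphi(\Lambda,b+1)$.*

*Proof.* Let $V'_j=V_j\cap\Lambda$, and use primes for the objects attached to the profile $V'$. Every $u\in S_b$ satisfies the linear equations defining $\Lambda$, so each of its coefficients does too. Hence $S_b'=S_b$.

For $i\le b$, we get $\dim\Lambda=e_b'\le e_i'\le\dim\Lambda$. Applying (4) to $V'$ gives
$$d_b=d_b'=\sum_j\dim V_j'-b\dim\Lambda .$$
Applying (4) to $V$ gives $d_{b+1}=d_b-\dim\Lambda$. ∎

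### 2.2 The Dimension of the Solution Space

**Theorem 2.3.** *We have $d_r=\Phi(r)$ for all $r\ge0$, with at most $\max\{L-2,0\}$ exceptions.*

*Proof.* Since $E_0$ is constant, (3) and Lemma 2.2 show that $0$ and $1$ are not exceptions. They also show that if $r\ge2$ is an exception, then neither $E_{r-1}$ nor $E_r$ is constant. By Lemma 2.1,
$$e_{r-2}>e_{r-1}>e_r>e_{r+1}.$$

At most $L$ indices $i$ satisfy $e_i>e_{i+1}$. Every exception is such an index. So are the two integers preceding the smallest exception. ∎

**Remark 2.4.** The number $L-2$ is best possible. Identify $\mathbb F^L$ with the sum-zero hyperplane in $\mathbb F^{L+1}$. Choose nonnegative integers $m_0,\dots,m_L$ whose sums $m_a+m_b$, for $a<b$, are distinct. Let $V_{m_a+m_b}$ be spanned by the difference of the $a$th and $b$th unit vectors, and let all other $V_j$ be zero.

Then $S_r$ is the space of alternating matrices that annihilate the vectors $(\beta_i^{m_b})_b$ for $i\le r$. So $d_r=\binom{L+1-r}2$ for $r\le L+1$. A subspace of dimension $e$ contains at most $\binom{e+1}2$ of the lines, which gives $\Phi(r)=\max\{0,\binom{L+1}2-rL\}$. The two expressions differ for $2\le r\le L-1$.

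The next proposition is the form of the argument used for list decoding.

**Proposition 2.5.** *If $V$ is $\theta$-sparse and $S_r\ne0$, then $r\le\theta+\frac{L-3}2$.*

*Proof.* Let $b\le r$ be the largest index for which $E_b$ is constant. Say $E_b$ is spanned by $\Lambda$, and put $e=\dim\Lambda$. By Lemma 2.1,
$$e=e_b>e_{b+1}>\dots>e_r\ge1 .$$
Thus $c=r-b+1$ is at most $e$. By (4),
$$d_b\ge e_b+\dots+e_r\ge1+2+\dots+c\ge ce-\binom e2 .$$
Sparsity and Lemma 2.2 now give
$$\theta e\ge\sum_j\dim(V_j\cap\Lambda)=be+d_b\ge(r+1)e-\binom e2 .$$
Divide by $e$ and use $e\le L$. ∎

## 3 Applications to List Decoding: Generic CRC Codes

### 3.1 The Profile of a Family of Sets

Given $A_0,\dots,A_L\subseteq\{0,\dots,n-1\}$, let
$$U_j=\{x\in\mathbb F^{L+1}:x_i=0\text{ whenever }j\notin A_i\}.$$
Let $\pi(x)=(x_1-x_0,\dots,x_L-x_0)$. The profile $V(A_0,\dots,A_L)$ of width $L$ is defined by $V_j=\pi(U_j)$. Write $I=\{0,\dots,L\}$.

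**Lemma 3.1.** *For this profile and every $\theta\ge0$,*
$$\Phi(\theta)=\max_{P_1\sqcup\dots\sqcup P_s=I}\left(\sum_{a=1}^s|A_{P_a}|-(s-1)\theta\right)-|A_I| .$$

The partition used in the proof is that of Chen and Zhang [CZ25].

*Proof.* Given $\Lambda\le\mathbb F^L$, let $\Gamma=\pi^{-1}(\Lambda)$ and $s=\dim\Gamma=\dim\Lambda+1$. The map $\pi$ sends $U_j\cap\Gamma$ onto $V_j\cap\Lambda$. Its kernel there has dimension one if $j\in A_I$, and is zero otherwise. Therefore
$$\varphi(\Lambda,\theta)=\sum_j\dim(U_j\cap\Gamma)-(s-1)\theta-|A_I| .$$

If $\Gamma$ consists of the vectors that are constant on each part of a partition, then $\dim(U_j\cap\Gamma)=|\{a:j\in A_{P_a}\}|$. This proves the lower bound on $\Phi$.

Now let $\Gamma$ be arbitrary. The coordinate functionals $x_0,\dots,x_L$ span $\Gamma^*$. None of them is zero, because $\Gamma$ contains the all-ones vector. Choose a basis from among them, and let $F_a$ be the span of its first $a$ members. Put
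$$P_a=\{i:x_i\in F_a\setminus F_{a-1}\}.$$
This is a partition into $s$ nonempty parts, and functionals chosen from distinct parts are linearly independent.

Each part with $j\notin A_{P_a}$ supplies a functional that vanishes on $U_j\cap\Gamma$. Hence $\dim(U_j\cap\Gamma)\le|\{a:j\in A_{P_a}\}|$. Summing over $j$ proves the upper bound. ∎

*Proof of Theorem 1.8.* Any $m\le r$ columns of $H=H(\beta)$ are independent, since the terms of the minor on the first $m$ rows are distinct monomials. So $\bigcap_iH_{A_i}$ is isomorphic to the space of tuples $(u_0,\dots,u_L)$ with $\mathrm{supp}(u_i)\subseteq A_i$ and $Hu_0=\dots=Hu_L$.

The map $\pi$ sends this space onto $S_r$, with kernel of dimension $|A_I|$. The intersection therefore has dimension $d_r+|A_I|$. Apply Theorem 2.3 and Lemma 3.1. ∎

### 3.2 Proof of Theorem 1.4

As in earlier work [ST20, BGM23, AGL24a], we pass to a minimal bad list.

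**Lemma 3.2.** *Suppose a linear code $C$ has distinct codewords $c_0,\dots,c_L$ with $\sum_i\mathrm{wt}(c_i-y)\le L\theta$ for some word $y$. Then there are $1\le\ell\le L$ and sets $A_0,\dots,A_\ell$ such that $V(A_0,\dots,A_\ell)$ is $\theta$-sparse and has a nonzero solution in $C$.*

*Proof.* Let $A_i=\mathrm{supp}(c_i-y)$. For a nonempty set $P$ of indices, put
$$\kappa(P)=\sum_{i\in P}|A_i|-|A_P| .$$
Choose an inclusion-minimal set $J$ with $|J|\ge2$ and $\kappa(J)\le(|J|-1)\theta$. One exists because the full index set qualifies. Relabel so that $J=\{0,\dots,\ell\}$.

Every nonempty proper subset $P$ of $J$ has $\kappa(P)\ge(|P|-1)\theta$, with equality for singletons. So for a partition of $J$ into $s\ge2$ parts,
$$\sum_a|A_{P_a}|-|A_J|=\kappa(J)-\sum_a\kappa(P_a)\le(s-1)\theta .$$
For $s=1$, the left side is zero. By Lemma 3.1, the profile is $\theta$-sparse. The tuple $(c_1-c_0,\dots,c_\ell-c_0)=\pi(c_0-y,\dots,c_\ell-y)$ is a nonzero solution. ∎

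*Proof of Theorem 1.4.* Let $W=\sum_i\mathrm{wt}(c_i-y)$, and apply Lemma 3.2 with $\theta=W/L$. The resulting profile has $S_r\ne0$, so Proposition 2.5 gives $r\le W/L+(L-3)/2$. That is,
$$W\ge Lr-\frac{L(L-3)}2=Lr+1-\binom{L-1}2 .\qquad∎$$

### 3.3 Proof of Theorem 1.5

*Proof of (a).* We may assume that $C_g$ is MDS, since otherwise it is not $\text{LD-MDS}(1)$. Then $g_0,\dots,g_r$ are all nonzero. Put $\sigma=g_1/g_2$ and $\tau=g_3/g_4$.

The codeword $(t-\sigma)g$ vanishes at position $2$, and $(t-\tau)g$ vanishes at position $4$. We have $\sigma\ne\tau$, or else this codeword would have weight at most $r$. So the five codewords
$$c_0=0,\quad c_1=t^2g,\quad c_2=\sigma tg,\quad c_3=\tau tg,\quad c_4=\sigma\tau g$$
are distinct. They are supported on $\{0,\dots,r+2\}$ and have the following agreements.

| Position | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $r+1$ | $r+2$ |
|---|---|---|---|---|---|---|---|---|
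| Indices that agree | $0,1,2,3$ | $0,1$ | $3,4$ | $1,2$ | $2,4$ | $1,3$ | $0,4$ | $0,2,3,4$ |

The eight positions are distinct because $r\ge5$. Let $y$ take a most common value at each position. The total distance is at most $4(r+3)-2\cdot3-6=4r$, so $C_g$ is not $\text{LD-MDS}(4)$. ∎

*Proof of (b).* Put $m=w^2$. By a theorem of Bose [Bos42], there are integers $1\le m_1<\dots<m_w<m$ whose pairwise sums are distinct. For $p\in\{1,2,3,4\}$, let $z_p=(2p-1)m$, and define
$$c_{p,i}=g_{z_p+m_i}\,t^{m_i}g\qquad(1\le i\le w).$$
The coefficients $g_0,\dots,g_{r-1}$ are algebraically independent. So these are $4w=L+1$ distinct codewords, each of weight $r+1$, and all of them are nonzero at every position in $[m,r]$.

For $i<i'$, the codewords $c_{p,i}$ and $c_{p,i'}$ agree at position $z_p+m_i+m_{i'}$, where both equal $g_{z_p+m_i}\,g_{z_p+m_{i'}}$. These $4\binom w2$ positions are distinct and lie in $[m,9m]\subseteq[m,r]$.

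Let $y$ vanish outside $[m,r]$ and take a most common value at each position inside. The total distance is at most
$$(L+1)(r+1)-(r-m+1)-2w(w-1)=Lr-(w^2-6w+1).\qquad∎$$

## 4 Random Codes over Constant-Size Fields

Theorems 1.7 and 1.9 both follow from one estimate.

**Proposition 4.1.** *Let $\theta\ge0$, let $V$ be a $\theta$-sparse profile of width $L$ over $\mathbb F_q$, and put $\mu=\theta+\frac{L-3}2$. In each of (A), (B), (C), the probability that $V$ has a nonzero solution is at most*
$$2^{Ln+1}q^{\mu-r}.$$
*In (B), the same bound holds for the larger event that $MG\in X_{\mathbb F_q}(V)$ for some nonzero $L\times k$ matrix $M$, where $G$ is the random generator matrix.*

### 4.1 Geometric Preliminaries

Varieties are affine and are taken over the algebraic closure $\overline{\mathbb F}$ of $\mathbb F_q$. The degree of a closed set is the sum of the degrees of its irreducible components. We use three standard facts.

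1. For closed sets, $\deg(Y\cap Y')\le\deg Y\cdot\deg Y'$ [Hei83].
2. The closure of the image of an irreducible variety $Y$ under a linear map has degree at most $\deg Y$ [Hei83].
3. If $Y,Y'\subseteq\mathbb A^N$ are irreducible, each component of $Y\cap Y'$ has dimension at least $\dim Y+\dim Y'-N$ [Har77, Proposition I.7.1].

**Lemma 4.2.** *Let $Y\subseteq\mathbb A^N\times\mathbb A^{N'}$ be defined by at most $m$ polynomials of degree at most two. Suppose that*
$$Z=\{z:(z,x)\in Y\text{ for some }x\ne0\}$$
*is closed and nonempty. Then $|Z\cap\mathbb F_q^N|\le2^mq^{\dim Z}$.*

*Proof.* By fact 1, $\deg Y\le2^m$. On each component of $Y$ not contained in $\{x=0\}$, the points with $x\ne0$ are dense. So $Z$ is the union of the closures of the projections of these components. By fact 2, $\deg Z\le2^m$.

It remains to see that an irreducible variety of degree $\delta$ and dimension $D$ has at most $\delta q^D$ points in $\mathbb F_q^N$. This is clear for $D=0$. Otherwise some coordinate is nonconstant on the variety. Setting it equal to each element of $\mathbb F_q$ gives $q$ sections, each of degree at most $\delta$ and dimension at most $D-1$. Apply induction to their components. ∎

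**Lemma 4.3.** *If $Z,\Sigma\subseteq\mathbb A^N$ are nonempty closed cones and $\Sigma$ is irreducible, then*
$$N-\dim Z\ge\dim\Sigma-\dim(Z\cap\Sigma).$$

*Proof.* Each component of $Z$ is a closed cone, so it meets $\Sigma$ at the origin. Apply fact 3. ∎

The following lemma is where Section 2 enters.

**Lemma 4.4.** *Let $V$ and $\mu$ be as in Proposition 4.1, and let $\mathbb K$ be an extension of $\overline{\mathbb F}$. Suppose a nonzero $g\in\mathbb K[t]$ divides every entry of a nonzero $u\in X_{\mathbb K}(V)$. Then the roots of $g$ generate a field of transcendence degree at most $\mu$ over $\overline{\mathbb F}$.*

*Proof.* If the transcendence degree is $\tau$, then $u$ vanishes at $\tau$ algebraically independent points. Hence $S_\tau\ne0$, and Proposition 2.5 gives $\tau\le\mu$. ∎

Below, a *generic point* of an irreducible variety of dimension $D$ means a point over an extension field whose coordinates generate the function field. They have transcendence degree $D$ over $\overline{\mathbb F}$. Note also that $\mu\ge-1$.

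### 4.2 Proof of Proposition 4.1

**Ensembles (A) and (B).** Let $Z\subseteq\mathcal G\otimes\overline{\mathbb F}$ be the set of $G$ for which $MG\in X_{\overline{\mathbb F}}(V)$ for some nonzero $M$. The condition on $(G,M)$ consists of at most $Ln$ bilinear equations. So $Z$ is defined by a rank condition on a matrix of linear forms in $G$. It is therefore a closed cone containing $0$, and the same description holds over every extension field.

Let $\Sigma=\{T(g):\deg g\le r\}$, a linear subspace of dimension $r+1$. We claim that
$$\dim(Z\cap\Sigma)\le\mu+1 .$$
Let $T(g)$ be a generic point of a component of dimension $D\ge1$. Then $g\ne0$, so $T(g)$ has rank $k$. Hence $MT(g)$ is a nonzero element of $X_{\mathbb K}(V)$ whose entries are multiples of $g$.

The polynomial $g$ is determined by its roots and its leading coefficient. By Lemma 4.4, $D\le\mu+1$. The claim also holds for components of dimension zero, as $\mu\ge-1$.

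By Lemma 4.3, $Z$ has codimension at least $r-\mu$. By Lemma 4.2, a uniformly random $G\in\mathcal G$ lies in $Z$ with probability at most $2^{Ln}q^{\mu-r}$. This proves the bound for (B).

Ensemble (A) is obtained from $\mathcal G=\{T(g)\}$ by conditioning on $g_r\ne0$. That event has probability at least $1/2$, which accounts for the remaining factor of two.

**Ensemble (C).** Reversing the order of the rows, we may take the parity check matrix to be
$$(h_{i+j})_{0\le i<r,\ 0\le j<n},$$
with $h$ uniform in $\mathbb F_q^N$ and $N=n+r-1$. Let $Z\subseteq\mathbb A^N$ be the set of $h$ for which $V$ has a nonzero solution in the kernel. If $Z$ is empty there is nothing to prove. Otherwise, as before, it is a closed cone, and it arises from $Lr\le Ln$ bilinear equations.

Let $\Sigma$ be the closure of the set of sequences $h_j=\sum_{a=1}^r\gamma_a\beta_a^j$. This is an irreducible cone. Since $N\ge2r$, Hermite interpolation shows that the parametrization has Jacobian of rank $2r$ when the $\beta_a$ are distinct and the $\gamma_a$ are nonzero. Thus $\dim\Sigma=2r$.

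View $h$ as a linear functional on binary forms of degree $N-1$. Say that a form *annihilates* $h$ if $h$ vanishes on all of its multiples of degree $N-1$. The kernel of the parity check matrix consists of the annihilating forms of degree $n-1$.

Every point of $\Sigma$ is annihilated by a nonzero form of degree $r$. Indeed, this is a closed condition, and $\prod_a(t-\beta_a)$ works on a dense subset. We need the following classical fact about Hankel matrices.

**Claim 4.5.** *Let $h\ne0$ be a point of $\Sigma$ over some field, and let $g$ be a nonzero annihilating form of least degree $m\le r$. Then $g$ divides every annihilating form $u$ of degree $n-1$.*

*Proof.* Assume $u\ne0$, and let $f=\gcd(u,g)$ have degree $m-c$. The forms $u/f$ and $g/f$ are coprime, of degrees $n-1-m+c$ and $c$. Coprime binary forms of degrees $a$ and $b$ generate all forms of degree at least $a+b-1$. Since $c\le r$, we have
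$$(n-1-m+c)+c-1\le N-1-(m-c).$$
So every multiple of $f$ of degree $N-1$ is a combination of $u$ and $g$. Hence $f$ annihilates $h$, and minimality forces $c=0$. ∎

Let $h$ be a generic point of a component of $Z\cap\Sigma$ of dimension $D\ge1$, and take $g$ as in the claim. Then $g$ divides every entry of a nonzero solution. By Lemma 4.4, its finite roots have transcendence degree at most $\mu$.

The functionals annihilated by $g$ form a linear space of dimension $m\le r$, defined over the field generated by these roots. Since $h$ lies in that space, $D\le\mu+r$. This bound also holds for $D=0$.

By Lemma 4.3, $Z$ has codimension at least $2r-(\mu+r)=r-\mu$. Lemma 4.2 completes the proof. ∎

### 4.3 Proof of Theorem 1.7

Put $\theta=r-\varepsilon n>0$, so that $(L+1)\rho n=L\theta$. If the code is not $(\rho,L)$-average-radius list-decodable, Lemma 3.2 gives a $\theta$-sparse profile $V(A_0,\dots,A_\ell)$ with a nonzero solution.

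The dimension can be less than $k$ only in ensemble (B), when $MG=0$ for some nonzero row vector $M$. This is the larger event of Proposition 4.1 for the zero profile $V(\emptyset,\emptyset)$.

There are at most $\sum_{\ell=1}^L2^{(\ell+1)n}\le2^{(L+1)n+1}$ profiles to consider, each of width at most $L$. By Proposition 4.1, the failure probability is at most
$$2^{(2L+1)n+2}\,q^{-\varepsilon n+(L-3)/2}.$$
Using $L\le\varepsilon n$ and $q\ge2^{8L/\varepsilon}$, this is at most
$$4q^{-3/2}\cdot2^{(2L+1)n}\cdot2^{-4Ln}\le2^{-Ln}.\qquad∎$$

### 4.4 Proof of Theorem 1.9

We reduce to sparse profiles by taking quotients, following the threshold arguments of [MRRSW20, LMS25]. Fix $V\in\mathcal F$ and put $\theta=r_1+L^2+1$.

The *span* of a solution is the subspace of $\mathbb F_q^L$ spanned by its coefficient vectors. Call $\Lambda$ *separating* if it lies in no hyperplane $x_a=x_b$ with $a\ne b$. A solution has distinct codewords exactly when its span is separating. There are at most $q^{L^2}$ subspaces of $\mathbb F_q^L$.

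**Claim 4.6.** *Every separating $\Lambda$ has a proper subspace $\Lambda'$ with $\varphi(\Lambda',\theta)>\varphi(\Lambda,\theta)$.*

*Proof.* Suppose not. Then every proper subspace $\Lambda'$ satisfies
$$\varphi(\Lambda',r_1)\le\varphi(\Lambda,r_1)-L^2-1 .$$
Let $D$ be the kernel of a uniformly random $r_1\times n$ matrix. A fixed tuple with span $\Lambda'$ lies in $D^L$ with probability $q^{-r_1\dim\Lambda'}$. So the expected number of solutions with span $\Lambda'$ is at most $q^{\varphi(\Lambda',r_1)}$.

Summing over $\Lambda'$, the expected number of solutions whose span is a proper subspace of $\Lambda$ is less than $q^{\varphi(\Lambda,r_1)-1}$. By dimension counting, $D$ always has at least $q^{\varphi(\Lambda,r_1)}$ solutions with span inside $\Lambda$.

By Markov's inequality, $D$ has a solution with span exactly $\Lambda$ with probability greater than $1-1/q\ge1/2$. This contradicts the hypothesis of the theorem. ∎

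For each separating $\Lambda$, choose $\Lambda'\le\Lambda$ maximizing $\varphi(\Lambda',\theta)$. By the claim, $\Lambda'\ne\Lambda$. Let $\psi:\Lambda\to\mathbb F_q^{L'}$ be a linear surjection with kernel $\Lambda'$, so that $1\le L'\le L$. Define a profile $V^\Lambda$ by $V^\Lambda_j=\psi(V_j\cap\Lambda)$.

For every $\Gamma\le\mathbb F_q^{L'}$,
$$\sum_j\dim(V_j^\Lambda\cap\Gamma)-\theta\dim\Gamma=\varphi(\psi^{-1}(\Gamma),\theta)-\varphi(\Lambda',\theta)\le0 .$$
Thus $V^\Lambda$ is $\theta$-sparse.

If a linear code has a solution of $V$ with span $\Lambda$, applying $\psi$ to each coefficient gives a nonzero solution of $V^\Lambda$. By Proposition 4.1 and a union bound over $V$ and $\Lambda$, the probability of containing a member of $\mathcal F$ is at most
$$|\mathcal F|\cdot q^{L^2}\cdot2^{Ln+1}q^{\theta+(L-3)/2-r}\le|\mathcal F|\cdot2^{Ln+1}q^{\,r_1-r+3L^2}.\qquad∎$$
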